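# The Memory Cost of Feature Insertion in $b$-Bit Minwise Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

The $b$-bit version of $\mathrm{minHash}$ keeps $b$ bits per hash function, and its collision probability is an affine function of the Jaccard similarity. Pratap and Kulkarni showed how to update $\mathrm{minHash}$ under feature insertion without revisiting the data. Their method covers the $b$-bit version by retaining the uncompressed value. We ask how much has to be retained if the collision probability may deviate from the affine law by $\varepsilon$.

The answer changes between two and three output bits. In dimension $d$, up to an additive constant, the optimal state has $\log\log d+\frac13\log\frac1\varepsilon$ bits for $b=1,2$. It has $\log\log d+\frac12\big(b+\log\frac1\varepsilon\big)$ bits for $3\le b\le\log\frac1\varepsilon$. These formulas hold for $d^{-1/2}\le\varepsilon\le c/\log\log d$. Registers in the style of HyperMinHash use $\log\log d+\log\frac1\varepsilon$ bits. Our algorithms are simple and mergeable, and the matching lower bounds hold for arbitrary update rules. The exponent $1/3$ is reached by breaking ties with a cyclic rule that no permutation induces.

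## 1 Introduction

The $\mathrm{minHash}$ algorithm of Broder *et al.* [2] represents a binary vector, viewed as a set $X\subseteq[d]$, by its first element under a random permutation. Two sets receive the same value with probability $J(X,Y)=|X\cap Y|/|X\cup Y|$. Li and König [9] observed that a few bits of this value are enough. If the value is mapped to a random element of $[q]$, where $q=2^b$, the resulting hash $h$ satisfies

$$\Pr[h(X)\ne h(Y)]=\left(1-\tfrac1q\right)\big(1-J(X,Y)\big).\tag{1}$$

Because this law is affine, counting matches gives an unbiased estimator of $J$. That estimator is an inner product, so it can be used inside a linear learning algorithm.

Pratap and Kulkarni [12] study datasets whose dimension changes, such as documents over a growing dictionary. When a feature is inserted, their $\mathrm{liftHash}$ algorithm computes the new hash value from the old one and the inserted bit. They point out that $b$-bit hashing can be handled by running this update before the compression step. However, the data point then has to carry the full $\log d$-bit value, which is what the compression was meant to remove.

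**Problem statement: the state of an updatable $b$-bit hash.** How many bits must a data point keep, per hash function, so that the hash can be updated under feature insertions without access to the data, while (1) holds up to an additive error $\varepsilon$?

### 1.1 Our Contribution:

Let $W(q,d,\varepsilon)$ be the least number of states of such a hash with $q$ output values (Definition 1). Put

$$\Phi(q,\varepsilon)=\begin{cases}\varepsilon^{-1/3},& q\in\{2,3,4\},\\[2pt] \min\{\sqrt{q/\varepsilon},\ 1/\varepsilon\},& q\ge5.\end{cases}$$

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that for all $q\ge2$, $0<\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$,*

$$c\,\Phi(q,\varepsilon)\,(\log d)^{1-C\varepsilon\log(1/\varepsilon)}\ \le\ W(q,d,\varepsilon)\ \le\ C\,\Phi(q,\varepsilon)\log d .$$

*If moreover $\varepsilon\le c/\log\log d$, then $W(q,d,\varepsilon)=\Theta(\Phi(q,\varepsilon)\log d)$.*

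- **Contribution 1:** We give algorithms that attain the upper bound (Section 3). Their states do not depend on the order or the positions of the insertions. The state of a union can be computed from the states of its parts.
- **Contribution 2:** We prove the lower bound (Section 4). It assumes neither mergeability nor the use of a permutation. It holds even if all insertions arrive in one batch.

The following table gives the number of bits needed beyond $\log\log d$, up to an additive constant.

| Output length | Earlier registers [6, 15] | Optimal (Theorem 1) |
|---|---|---|
| $b=1,2$ | $\log\frac1\varepsilon$ | $\frac13\log\frac1\varepsilon$ |
| $3\le b\le\log\frac1\varepsilon$ | $\log\frac1\varepsilon$ | $\frac12\left(b+\log\frac1\varepsilon\right)$ |
| $b>\log\frac1\varepsilon$ | $\log\frac1\varepsilon$ | $\log\frac1\varepsilon$ |

### 1.2 Our techniques and their advantages:

Our algorithms round the logarithm of the minimum to a grid of width $\delta$. Mapping grid levels to random outputs gives bias $O(\delta)$. Reducing the level modulo $q$ instead gives bias $O(q\delta^2)$. For $q=4$, we let the level supply one output bit, and a game on the directed $4$-cycle supply the other. The second-order errors of the two bits cancel, which leaves bias $O(\delta^3)$.

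For the lower bound, any hash of small bias defines a multipartite tournament on the features, whose parts are the output values. This tournament has few directed triangles and $4$-cycles. We show that its in-degrees must be close to uniformly distributed, while a small state forces them to take few values.

The threshold at five outputs comes from a pigeonhole argument. At a gap in the degree distribution, at most two parts can be ahead and at most two can be behind. Four parts can therefore leapfrog in pairs, as they do in our algorithm, but five cannot.

### 1.3 Relation to other sketching algorithms for Jaccard similarity:

The closest work is HyperMinHash, by Yu and Weber [15], which stores the minimum in floating-point form. SetSketch, by Ertl [6], rounds its logarithm. Rehashing such a register to $q$ values gives the middle column of the table. Wang *et al.* [14] explain why the usual $b$-bit value cannot be updated, and their MaxLogHash stores a level together with a flag for ties. We take logarithmic rounding from this line of work. Random offsets of the grid appear in [11], and Poisson processes of hash values appear in [5]. We know of no earlier lower bound for this problem.

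The bounds of Pagh, Stöckel and Woodruff [10] concern the total size of a static summary. Theorem 1 concerns one register and the collision law (1). It does not constrain estimators that inspect two registers jointly or correct the bias afterwards, as those in [6, 14, 15] do. As in [15], shared randomness is free.

The lower bound starts from Charikar's triangle inequality for hash collisions [4]. It can be read as a stability counterpart of the theorem of Broder and Mitzenmacher [3] that exact sampling schemes come from permutations. We count transitive triples by degrees as in [7]. The identity in Proposition 7 is in the spirit of Lehmann's two-sample statistic [8] and the Gale–Ryser inequalities. The five-part argument was guided by Bondy's theorem that a strong multipartite tournament with at least three parts contains a directed triangle [1].

**Organization of the paper:** Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 lists open questions.

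## 2 Background

Features are numbered $1,\dots,d$ in order of insertion. Logarithms are binary, and all implied constants are absolute.

**Definition 1 (Updatable hash).** An *updatable $q$-valued hash with $w$ states* has a random seed shared by all data points. The seed determines an initial state $s_0\in[w]$, update maps $u_t:[w]\times\{0,1\}\to[w]$, and an output map $\mathrm{out}:[w]\to[q]$. For $X=(x_1,\dots,x_d)$, put $s_t=u_t(s_{t-1},x_t)$ and $h(X)=\mathrm{out}(s_d)$. The hash has *bias $\varepsilon$* if the two sides of (1) differ by at most $\varepsilon$ for all nonempty $X,Y\subseteq[d]$.

Call a pair $X,Y$ *faulty* if $h(X\cup Y)\notin\{h(X),h(Y)\}$.

**Proposition 1.** *If $h$ has bias $\varepsilon$, then each pair of nonempty sets is faulty with probability at most $3\varepsilon$. Conversely, suppose that each such pair is faulty with probability at most $\varepsilon$, and that (1) holds within $\varepsilon$ whenever $\emptyset\ne X\subseteq Y$. Then $h$ has bias $4\varepsilon$.*

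*Proof.* Let $U=X\cup Y$. The quantity
$$\mathbf 1[h(X)\ne h(U)]+\mathbf 1[h(Y)\ne h(U)]-\mathbf 1[h(X)\ne h(Y)]$$
is $1$ or $2$ if the pair is faulty, and $0$ otherwise. Also $1-J(X,Y)=(1-J(X,U))+(1-J(Y,U))$. Taking expectations gives both claims. ∎

## 3 Algorithms for feature insertion

All our algorithms share one update rule, with a parameter $\delta\in(0,1]$. The seed assigns to each feature an independent Poisson process of rate $1$ on $(0,\infty)$, whose points we call *tokens*. Each token has an independent uniform *mark* from a set of size at most six. The seed also contains a uniform offset $\omega\in[0,1)$. The *level* of a token at position $t$ is $\lfloor\omega+(\ln t)/\delta\rfloor$.

The state of $X$ is a pair $(\ell,S)$. Here $\ell$ is the lowest level containing a token of a feature in $X$, and $S$ is the set of marks of the tokens of $X$ at that level. The empty set has level $\infty$.

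> **Algorithm 1: $\mathrm{liftState}$.**
> **Input:** state $(\ell,S)$, inserted feature $t$, and its bit $x_t$.
> 1. Let $(\ell',S')$ be the state of $\{t\}$, read from the seed.
> 2. If $x_t=0$ or $\ell'>\ell$, return $(\ell,S)$.
> 3. If $\ell'<\ell$, return $(\ell',S')$.
> 4. Otherwise return $(\ell,S\cup S')$.

The same comparison merges any two states. We analyze unbounded levels first and truncate them at the end of the section.

### 3.1 At most four output values – $\mathrm{cycleHash}$:

Take the marks in $\mathbb Z_4$, and say that $a$ beats $a+1$. An element $a\in S$ is a *source* if $a-1\notin S$. A nonempty proper subset of $\mathbb Z_4$ has a source, and all its sources have the same parity. Let $\mathrm{win}(S)$ be that parity, and put $\mathrm{win}(\mathbb Z_4)=0$.

> **Algorithm 2: $\mathrm{cycleHash}$.**
> **Input:** state $(\ell,S)$.
> - For $q=4$, return $(\ell\bmod2,\ \mathrm{win}(S))$.
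> - For $q=2$, apply a random two-to-one map, fixed by the seed, to the output for $q=4$.
> - For $q=3$, use the marks $\mathbb Z_4\cup\{\top,\bot\}$. Let $v=2$ if $\top\in S$ or $S=\{\bot\}$, and let $v=\mathrm{win}(S\cap\mathbb Z_4)$ otherwise. Return $\pi_\ell(v)$, where the $\pi_\ell$ are independent uniform permutations of $\{0,1,2\}$ fixed by the seed.

**Example.** Let $q=4$, and let the state be $(7,\{0,1\})$. The source is $0$, so the output is $(1,0)$. Insert a feature with bit $1$ and state $(7,\{3\})$. The new state is $(7,\{0,1,3\})$. Its source is $3$, so the output becomes $(1,1)$.

**Theorem 2.** *For $q\in\{2,3,4\}$, $\mathrm{cycleHash}$ has bias $O(\delta^3)$.*

The proof uses Propositions 2 and 3. Fix disjoint nonempty sets $X,Z$, and use the following notation.

| Symbol | Meaning |
|---|---|
| $\alpha,\ \beta$ | the fractions of $X\cup Z$ lying in $X$ and in $Z$ |
| $N$ | the number of tokens of $X\cup Z$ at its lowest level |
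| $D$ | the level of $X$ minus the level of $Z$ |
| $G(z)$ | $\beta/(\beta+\alpha e^z)$ |

The function $G$ is a translate of $1/(1+e^z)$. Hence its first four derivatives are bounded and integrable, uniformly in $\alpha$. Given the positions of the tokens of $X\cup Z$, each token belongs to $X$ independently with probability $\alpha$.

**Proposition 2.** *We have*
$$\Pr[N=2]=\tfrac{\delta-\delta^2}2+O(\delta^3),\qquad \Pr[N=3]=\tfrac{\delta^2}3+O(\delta^3),\qquad \Pr[N\ge4]=O(\delta^3).$$
*For every integer $k$, we have $\Pr[D\ge k]=G_k:=\frac1\delta\int_{(k-1)\delta}^{k\delta}G(z)\,dz$.*

*Proof.* Let $T$ be the position of the first token of $X\cup Z$. Then $|X\cup Z|\,T$ is a standard exponential variable. The level containing $T$ ends at $Te^{\delta\xi}$, where $\xi$ is uniform on $(0,1]$ and independent of $T$. Given $T$ and $\xi$, the variable $N-1$ is Poisson with mean $|X\cup Z|\,T(e^{\delta\xi}-1)$. Integrating over $T$ gives $\Pr[N>k\mid\xi]=(1-e^{-\delta\xi})^k$, and the estimates follow.

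Let $T_X,T_Z$ be the first tokens of $X,Z$, and put $\zeta=\ln(T_X/T_Z)$. Then $\Pr[\zeta>z]=G(z)$. Also $D=\lfloor\zeta/\delta+\xi'\rfloor$, where $\xi'$ is the fractional part of $\omega+(\ln T_Z)/\delta$. This variable is uniform and independent of $\zeta$, which gives the formula. ∎

**Proposition 3.** *Draw $i$ uniform marks from $\mathbb Z_4$, and then add $j$ more. For $(i,j)=(1,1),(1,2),(2,1)$, the value of $\mathrm{win}$ changes with probability $\frac14,\frac5{16},\frac3{16}$, respectively.*

*Proof.* For $i=1$, assume that the first mark is $0$. The value changes exactly when the new marks include $3$ and exclude $2$. This has probability $(3/4)^j-(2/4)^j$.

For $i=2$, the first two marks are opposite with probability $1/4$, and then no third mark changes the value. Otherwise they form a set $\{a\}$ or $\{a,a+1\}$, and only the mark $a-1$ changes it. ∎

**Proof of Theorem 2:** A source of $S\cup S'$ is a source of $S$ or of $S'$. For $q=3$, the same holds after intersecting with $\mathbb Z_4$, and the cases $\top\in S\cup S'$ and $S\cup S'=\{\bot\}$ are immediate. So a pair can be faulty only if its union has at least four tokens at its lowest level. By Propositions 1 and 2, it remains to show that
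$$\Pr[h(X)\ne h(X\cup Z)]=(1-1/q)\beta+O(\delta^3).$$

**Case 1: $q=4$.** If $D<0$, the outputs agree. By Propositions 2 and 3, the event $D=0$ contributes, up to $O(\delta^3)$,

$$\frac{\delta-\delta^2}{2}\cdot\frac{2\alpha\beta}4+\frac{\delta^2}3\left(3\alpha\beta^2\cdot\frac5{16}+3\alpha^2\beta\cdot\frac3{16}\right)=\frac{\alpha\beta\,\delta}4+\frac{\alpha\beta(\beta-\alpha)\,\delta^2}{16}.\tag{2}$$

If $D>0$, then $X\cup Z$ has the state of $Z$. For odd $D$ the outputs differ. For even $D$ they differ with probability $1/2$ when $N\le3$, because adding $1$ to all marks of $Z$ flips its value of $\mathrm{win}$. So the event $D>0$ contributes
$$\tfrac12G_1+\tfrac12\Sigma+O(\delta^3),\qquad\text{where }\Sigma=\sum_{k\ge1}(-1)^{k+1}G_k .$$

Write $\nabla G_k=G_k-G_{k+1}$. Applying the identity $\Sigma=\frac12G_1+\frac12\sum_{k\ge1}(-1)^{k+1}\nabla G_k$ four times gives
$$\Sigma=\frac{G_1}2+\frac{\nabla G_1}4+\frac{\nabla^2G_1}8+\frac{\nabla^3G_1}{16}+\frac1{16}\sum_{k\ge1}(-1)^{k+1}\nabla^4G_k .$$
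The last two terms are $O(\delta^3)$, since $\sum_k|\nabla^4G_k|\le\delta^3\int|G^{(4)}|$. For $k\le3$, Taylor's formula gives
$$G_k=G(0)+\left(k-\tfrac12\right)\delta G'(0)+\tfrac12\left(k^2-k+\tfrac13\right)\delta^2G''(0)+O(\delta^3).$$
Hence $\Sigma=\frac12G(0)-\frac{1}{24}\delta^2G''(0)+O(\delta^3)$, and the event $D>0$ contributes

$$\tfrac34G(0)+\tfrac14\delta G'(0)+\tfrac1{16}\delta^2G''(0)+O(\delta^3).\tag{3}$$

Finally, $G(0)=\beta$, $G'(0)=-\alpha\beta$ and $G''(0)=-\alpha\beta(\beta-\alpha)$. So (2) and (3) add up to $\frac34\beta+O(\delta^3)$.

**Case 2: $q=2$.** A random two-to-one map separates two distinct values with probability $\frac23$, and $\frac23\cdot\frac34=\frac12$.

**Case 3: $q=3$.** Suppose that the lowest level of $X\cup Z$ has $i$ tokens from $X$ and $j$ from $Z$, with $i+j\le3$. We claim that the outputs differ with probability exactly $\frac23\cdot\frac j{i+j}$. This is clear for $j=0$. For $i=0$, it follows from the independence of the $\pi_\ell$. In the remaining cases we condition on the marks of $X$ and use Proposition 3. Nothing changes if $X$ has the mark $\top$. The other terms are

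$$\begin{aligned}
(1,1):&\quad \tfrac16\cdot\tfrac23+\tfrac23\left(\tfrac16+\tfrac23\cdot\tfrac14\right)=\tfrac13,\\
(1,2):&\quad \tfrac16\cdot\tfrac{24}{36}+\tfrac23\left(\tfrac{11}{36}+\tfrac8{36}\cdot\tfrac14+\tfrac{16}{36}\cdot\tfrac5{16}\right)=\tfrac49,\\
(2,1):&\quad \tfrac1{36}\cdot\tfrac23+\tfrac8{36}\cdot\tfrac13+\tfrac{16}{36}\left(\tfrac16+\tfrac23\cdot\tfrac3{16}\right)=\tfrac29 .
\end{aligned}$$

Given $N$, the mean of $j/N$ is $\beta$. Since $\Pr[N\ge4]=O(\delta^3)$, the result follows. ∎

### 3.2 Any number of output values – $\mathrm{modHash}$:

Here no marks are needed. The output of $\mathrm{modHash}$ is $\ell\bmod q$.

**Theorem 3.** *For every $q\ge2$, $\mathrm{modHash}$ has bias $O(q\delta^2)$. Assigning an independent uniform output to each level gives bias $O(\delta)$.*

*Proof.* Neither hash has faulty pairs, so we again compare $X$ with $X\cup Z$. Their levels differ with probability $G_1=\beta+O(\delta)$, which proves the second claim.

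For the first, let $\widetilde G(z)=\mathbb E\,G(z+\delta(\xi-\xi'))$, with $\xi,\xi'$ independent and uniform on $[0,1]$. Put $g=-\widetilde G'$. Proposition 2 gives $\Pr[D=k]=\delta g(k\delta)$. Define the trapezoidal sum
$$I_\lambda=\lambda\Big(\tfrac12g(0)+\sum_{k\ge1}g(k\lambda)\Big).$$
It differs from $\int_0^\infty g=\widetilde G(0)=\beta+O(\delta^2)$ by at most $\frac{\lambda^2}8\int|g''|=O(\lambda^2)$. The outputs differ exactly when $D>0$ and $q\nmid D$. This has probability
$$I_\delta-I_{q\delta}/q=(1-1/q)\beta+O(q\delta^2).\qquad∎$$

**Proof of the upper bound in Theorem 1:** Take $\delta=1/\Phi(q,\varepsilon)$. Theorem 2 or Theorem 3 gives a hash with bias $O(\varepsilon)$.

Discard all tokens whose level is below that of $\varepsilon/d$ or above that of $\ln(1/\varepsilon)$. The state of a nonempty set changes only if its first token lies outside $[\varepsilon/d,\ln(1/\varepsilon)]$, which has probability at most $2\varepsilon$. There remain $O(\delta^{-1}\log d)$ levels, each with at most $63$ sets of marks, and one empty state. Scaling $\varepsilon$ by a constant finishes the proof. ∎

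## 4 Lower bound for feature insertion

Fix an updatable hash with $w$ states and bias $\varepsilon$, and put $n=\lceil1/\varepsilon\rceil$. Call the first $\lfloor d/2\rfloor$ features *old* and the others *new*. For a set $x$ of old features, let $s(x)$ be its state after the old features have been processed. We first bound the number of states used by sets of one size. We then show that different sizes need different states.

### 4.1 Sets of one size:

Let $A$ consist of $n$ disjoint sets of old features, and let $B$ consist of $n$ disjoint sets of new features. Assume that all $2n$ sets have the same positive size.

**Theorem 4.** *For a random seed and independent uniform $x,x'\in A$,*
$$\Pr[s(x)=s(x')]=O\big(1/\Phi(q,\varepsilon)\big).$$

**Remark.** Taking singletons and $\varepsilon=1/\lfloor d/2\rfloor$ shows that a hash satisfying (1) exactly needs $\Omega(d^{1/3})$ states. So without bias, $\Omega(\log d)$ bits are necessary even for one output bit.

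We prove Theorem 4 through Propositions 4–9. Let $\mu$ be the uniform measure on $V=A\cup B$, whose elements we call *vertices*. Give $x\in V$ the *color* $\chi(x)=h(x)$. Let $V_i$ be the set of vertices of color $i$, and put $p_i=\mu(V_i)$.

Order $V$ with $A$ before $B$. Put $f(x,y)=h(x\cup y)$ if the pair is not faulty. Otherwise let $f(x,y)$ be the color of the earlier vertex. When $\chi(x)\ne\chi(y)$, write $y\to x$ if $f(x,y)=\chi(y)$. This orients every pair of vertices with different colors. For $j\ne\chi(x)$, define
$$r_j(x)=\mu\{y\in V_j:y\to x\}.$$
Define $r_j^B(x)$ in the same way, with the uniform measure on $B$ in place of $\mu$.

A *class* is a maximal subset of $A$ on which $s$ is constant. For $x\in A$ and $y\in B$, both $h(x)$ and $h(x\cup y)$ depend on $x$ only through $s(x)$. Therefore **$\chi$ and every $r_j^B$ are constant on each class**. This is the only use of the update rule in this subsection. Note also that

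$$\Pr[s(x)=s(x')]=4\,\mathbb E\sum_{\text{classes }T}\mu(T)^2.\tag{4}$$

Here and below, $\mathbb E$ averages over the seed. Let $\Delta=\sum_i(p_i-1/q)^2$. Let $\tau$ be the $\mu^3$-measure of triples forming a directed triangle. Let $\kappa$ be the $\mu^4$-measure of quadruples with $x\to z\to x'\to z'\to x$, $\chi(x)=\chi(x')$ and $\chi(z)=\chi(z')$.

**Proposition 4.** *We have $\mathbb E\Delta\le2\varepsilon$, $\mathbb E\tau=O(\varepsilon)$ and $\mathbb E\kappa=O(\varepsilon)$. The first bound also holds for the color frequencies of any family of $n$ disjoint nonempty sets.*

*Proof.* Two independent vertices have the same color with probability $\Delta+1/q$. They are distinct, and hence disjoint, except with probability at most $1/n$. So (1) gives the first bound.

By Proposition 1, among at most four vertices, all pairs of nonempty unions are non-faulty except with probability $O(\varepsilon)$. Assume that they are. If $x\to y\to z\to x$, then $h(x\cup y\cup z)$ lies in each of $\{\chi(x),\chi(z)\}$, $\{\chi(y),\chi(x)\}$ and $\{\chi(z),\chi(y)\}$. This is impossible.

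For a quadruple counted by $\kappa$, splitting its union into $x\cup z$ and $x'\cup z'$ shows that the union has color $\chi(x)$. Splitting it into $z\cup x'$ and $z'\cup x$ shows that it has color $\chi(z)$. This is also impossible. ∎

**Proposition 5.** *Let all sums below run over colors other than $\chi(x)$, and put $Q=\int\sum_jr_j(x)^2\,d\mu(x)$. Then*
$$\mathbb E\!\int\sum_j(r_j-r_j^B)^2d\mu=O(\varepsilon),\qquad \mathbb EQ=\frac{q-1}{3q^2}+O(\varepsilon),\qquad \mathbb E\!\int\sum_{j,k}(r_j-r_k)^2d\mu=O(q\varepsilon).$$

*Proof.* Let $v^A(x),v^B(x)\in\mathbb R^q$ be the distributions of $f(x,y)$ for uniform $y\in A$ and uniform $y\in B$, respectively. Distinct vertices satisfy $J(x\cup y,x\cup y')=1/3$. Hence, for all $P,P'\in\{A,B\}$,

$$\mathbb E\int\langle v^P,v^{P'}\rangle\,d\mu=\frac13+\frac2{3q}+O(\varepsilon).\tag{5}$$

So $\mathbb E\int\|v^A-v^B\|^2d\mu=O(\varepsilon)$. Since $r_j-r_j^B=(v^A_j-v^B_j)/2$, the first claim follows.

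Put $\sigma_a=\sum_ip_i^a$. Then $\sigma_2=1/q+\Delta$ and $\sigma_3=1/q^2+O(\Delta)$. Counting edges gives $\int\sum_jr_j\,d\mu=(1-\sigma_2)/2$. A triple with three distinct colors is either a directed triangle or has exactly one sink. Therefore
$$Q':=\int\sum_{j\ne k}r_jr_k\,d\mu=\tfrac13(1-3\sigma_2+2\sigma_3-\tau).$$
The vector $v=(v^A+v^B)/2$ has entries $r_j$ for $j\ne\chi(x)$, and one further entry $1-\sum_jr_j$. Thus
$$\int\|v\|^2d\mu=\sigma_2+2Q+Q'=\tfrac13+2Q+\tfrac23\sigma_3-\tfrac13\tau .$$
Comparing with (5) and using Proposition 4 gives the second claim.

The integral in the third claim equals $2(q-2)Q-2Q'$. Since $\mathbb EQ'=\frac{(q-1)(q-2)}{3q^2}+O(\varepsilon)$, the main terms cancel. ∎

For a function $\varphi$ on a finite measure space of total mass $p$, let $\varphi^*$ be its increasing rearrangement on $[0,p]$. Put $\mathrm{dist}(\varphi)=\int_0^p|\varphi^*(u)-u|\,du$.

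**Proposition 6.** *Let $\varphi,\psi$ be functions on a finite set with a measure $m$. If $\psi$ is constant on each of the disjoint sets $T_1,T_2,\dots$, then*
$$\sum_a m(T_a)^2\le4\,\mathrm{dist}(\varphi)+4\int|\varphi-\psi|\,dm .$$

*Proof.* A level set of $\psi$ of mass $a$ corresponds to an interval of length $a$ on which $\psi^*$ is constant. It contributes at least $a^2/4$ to $\mathrm{dist}(\psi)$. Rearrangement does not increase $L^1$ distances, so $\mathrm{dist}(\psi)\le\mathrm{dist}(\varphi)+\int|\varphi-\psi|\,dm$. ∎

The next proposition uses two colors and gives the exponent $1/3$.

**Proposition 7.** *For $i\ne j$, let $r$ be the restriction of $r_j$ to $V_i$, and put $E_{ij}=\int_0^{p_i}(r^*(u)-u)^2du$. Then*
$$\tfrac12E_{ij}\le\int_{V_i}r_j^2\,d\mu+\int_{V_j}r_i^2\,d\mu-p_i^2p_j+\tfrac13p_i^3+O(\kappa^{2/3}).$$

*Proof.* For $x\in V_i$, let $O_x$ be its set of out-neighbors in $V_j$. Define
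$$a(x,x')=\min\{\mu(O_x\setminus O_{x'}),\ \mu(O_{x'}\setminus O_x)\},\qquad M=\iint_{V_i\times V_i}a .$$
We have $\mu(O_x\cap O_{x'})=p_j-\max\{r(x),r(x')\}-a(x,x')$. The integral of the left side is $\int_{V_j}r_i^2$, and the integral of the maximum is $2\int_0^{p_i}u\,r^*(u)\,du$. Completing the square gives
$$E_{ij}=\int_{V_i}r_j^2+\int_{V_j}r_i^2-p_i^2p_j+\tfrac13p_i^3+M .$$
It remains to prove that $M\le E_{ij}/2+O(\kappa^{2/3})$.

Counting $4$-cycles gives
$$\iint a\,\big(a+|r(x)-r(x')|\big)=\iint\mu(O_x\setminus O_{x'})\,\mu(O_{x'}\setminus O_x)\le\kappa .$$
If $\kappa=0$, then $M=0$. Otherwise put $\theta=\kappa^{1/3}$. Pairs with $|r(x)-r(x')|\ge\theta$ contribute at most $\kappa/\theta$ to $M$.

If $|r^*(u)-r^*(u')|<\theta$, then $|u-u'|\le\theta+2\max\{|r^*(u)-u|,|r^*(u')-u'|\}$. So the remaining pairs have measure at most $4\theta+8\,\mathrm{dist}(r)\le4\theta+8\sqrt{E_{ij}}$. The Cauchy–Schwarz and Young inequalities now give
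$$M\le\kappa^{2/3}+\sqrt{\kappa\big(4\theta+8\sqrt{E_{ij}}\big)}\le3\kappa^{2/3}+3\kappa^{1/2}E_{ij}^{1/4}\le\tfrac12E_{ij}+O(\kappa^{2/3}).\qquad∎$$

We now turn to five colors. Proposition 8 is the pigeonhole argument in an error-free setting, and Proposition 9 makes it quantitative.

**Proposition 8.** *Let $F_1,\dots,F_5$ be nondecreasing functions on $(-10,10)$ with $|F_j(t)-t|\le2$, and let $m_j=dF_j$. Suppose that:*

*(i) $F_j(t-)\le t\le F_j(t+)$ whenever $t\in\operatorname{supp}m_i$ for some $i\ne j$;*

*(ii) no point is an atom of three of the measures.*

*Then $F_j(t)=t$ for all $j$ and all $t\in(-1,1)$.*

*Proof.* We first show that the supports cover $(-1,1)$. Every subinterval of length $5$ has positive mass. So an uncovered point would lie in a gap $(u_0,u_1)$ whose endpoints belong to the union of the supports. On the gap, each $F_j$ equals a constant $\phi_j$. Among five constants, either three are less than $u_1$ or three are greater than $u_0$. These cases are mirror images, so assume that $\phi_1,\phi_2,\phi_3<u_1$.

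Choose $i$ with $u_1\in\operatorname{supp}m_i$. For $j\in\{1,2,3\}\setminus\{i\}$, condition (i) gives $F_j(u_1+)\ge u_1>F_j(u_1-)$. Thus $u_1$ is an atom of at least two of $m_1,m_2,m_3$. Condition (i) now applies to all three, so $u_1$ is an atom of all three. This contradicts (ii).

Now fix $j$. Suppose that an open subinterval of $(-1,1)$ misses the supports of all $m_i$ with $i\ne j$. It then lies in $\operatorname{supp}m_j$. By (i), each other $F_i$ equals the identity there, although it is constant there. This is impossible. So (i) applies to $F_j$ on a dense subset of $(-1,1)$, and monotonicity gives $F_j(t)=t$. ∎

**Proposition 9.** *Let $V_1,\dots,V_5$ be disjoint finite probability spaces, and let $m$ be the sum of their measures. Orient every pair of vertices in different parts. For $y\in V_i$ and $j\ne i$, let $r_j(y)$ be the mass of the in-neighbors of $y$ in $V_j$. With indices modulo $5$, put*
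$$\rho(y)=r_{i+1}(y),\qquad e(y)=\max_{j\ne i}|r_j(y)-\rho(y)|,\qquad \eta=\int e^2dm+m^3\{\text{directed triangles}\}.$$
*Then $\mathrm{dist}(\rho|_{V_1})=O(\sqrt\eta)$.*

*Proof.* Let $F_j(t)=m\{y\in V_j:\rho(y)\le t\}$. Since $0\le\rho\le1$, we have $\mathrm{dist}(\rho|_{V_1})=\int_0^1|F_1(t)-t|\,dt$.

**Step 1: removing the boundary.** Add to each part a copy of $[-10,0)\cup(1,11]$ with Lebesgue measure, and let $\rho$ be the coordinate on this copy. Orient the new edges from smaller to larger $\rho$, breaking ties by the index of the part. Measure $r_j$ and $F_j$ in the enlarged parts, and subtract $10$ from both.

The values of $r_j$ on the original vertices, and of $F_j$ on $[0,1]$, are unchanged. New vertices have $e=0$ and lie in no directed triangle. Also $F_j(t)=t$ on $[-10,11]\setminus[0,1]$.

Let $\mathrm{tri}(y)$ be the $m^2$-measure of pairs that complete a directed triangle with $y$. Define a measure on $\mathbb R$ by
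$$\nu(I)=\int_{\rho(y)\in I}\mathrm{tri}(y)\,dm(y)+\int e(z)\,\mathrm{Leb}\big(I\cap[\rho(z)-4e(z),\rho(z)+4e(z)]\big)\,dm(z).$$
Its total mass is at most $8\eta$.

**Step 2: a local claim.** *There is an absolute constant $c_1>0$ with the following property. Let $u\in[0,1]$ and $0<\lambda\le1$. Suppose that $\max_j|F_j(u)-u|\ge\lambda/2$, and that $|F_j(v)-v|\le2\lambda$ for all $j$ and all $|v-u|\le10\lambda$. Then*
$$\nu([u-20\lambda,u+20\lambda])\ge c_1\lambda^3 .$$

Suppose that no such constant exists, and take a sequence of counterexamples with $c_1\to0$. In each, replace $\rho$, $r_j$, $m$ and $F_j(t)$ by
$$(\rho-u)/\lambda,\qquad (r_j-u)/\lambda,\qquad m/\lambda,\qquad (F_j(u+\lambda t)-u)/\lambda .$$
This rescales $\nu$ by $\lambda^{-3}$. We may therefore assume that
$$\nu([-20,20])\to0,\qquad \max_j|F_j(0)|\ge\tfrac12,\qquad |F_j(t)-t|\le2\ \text{ on }[-10,10].$$
In particular, $Y=\{y:|\rho(y)|<10\}$ has bounded mass. By Helly's selection theorem, along a subsequence each $F_j$ converges to a monotone function $\bar F_j$ at its continuity points. We check that these limits satisfy the hypotheses of Proposition 8.

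*Most edges point forward.* Fix $\theta\in(0,1)$. Call $z$ *wild* if $e(z)\ge\theta/3$ and $|\rho(z)|\le10+3e(z)$. For a wild vertex, the integrand in the second term of $\nu([-20,20])$ is at least $\theta^2/9$. So the wild vertices have mass $o(1)$.

Call an edge $a\to b$ *backward* if $\rho(a)-\rho(b)\ge\theta$. Suppose that one endpoint lies in $Y$ and neither is wild. Then both $e(a)$ and $e(b)$ are at most $(\rho(a)-\rho(b))/3$. For a third part $V_l$, it follows that $r_l(a)-r_l(b)\ge\theta/3$. Hence a mass of at least $\theta/3$ of vertices $z\in V_l$ satisfies $b\to z\to a$, and each of them completes a directed triangle.

Consequently, the backward neighbors of a non-wild $y\in Y$ have mass at most $m(\text{wild})+3\,\mathrm{tri}(y)/\theta$. Also $\int_Y\mathrm{tri}\,dm=o(1)$. So, outside a subset of $Y$ of mass $o(1)$, every $y\in Y$ has $e(y)\le\theta$ and has backward neighbors of mass at most $\theta$. Call these vertices *typical*. The statement holds for each fixed $\theta$ and becomes weaker as $\theta$ grows. It therefore also holds when $\theta\to0$ sufficiently slowly along the sequence, which we now assume.

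*Condition (i).* For typical $y\in V_i$ and $j\ne i$,
$$F_j(\rho(y)-\theta)-o(1)\le r_j(y)\le F_j(\rho(y)+\theta)+o(1),\qquad r_j(y)=\rho(y)+o(1).$$
If $t\in\operatorname{supp}d\bar F_i$, then every neighborhood of $t$ eventually contains $\rho(y)$ for some typical $y\in V_i$. Passing to the limit gives $\bar F_j(t-)\le t\le\bar F_j(t+)$.

*Condition (ii).* Suppose that $t$ is an atom of $d\bar F_1,d\bar F_2,d\bar F_3$, with masses $a_1,a_2,a_3>0$. Let $\theta\to0$ so slowly that $F_j(t\pm\theta)$ and $F_j(t\pm2\theta)$ both tend to $\bar F_j(t\pm)$. Put $U_j=\{y\in V_j:t-\theta<\rho(y)\le t+\theta\}$, so that $m(U_j)\to a_j$.

For typical $y\in U_i$ and $j\ne i$, the in-neighbors of $y$ in $V_j\setminus U_j$ agree with $\{z\in V_j:\rho(z)\le t-\theta\}$ up to mass $o(1)$. So its in-neighbors in $U_j$ have mass $\beta_ja_j+o(1)$, where $\beta_j=(t-\bar F_j(t-))/a_j$ does not depend on $i$. Counting the edges between $U_i$ and $U_j$ gives $\beta_i+\beta_j=1$ for all three pairs. Thus every $\beta_j$ equals $1/2$.

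The triples in $U_1\times U_2\times U_3$ that have a sink therefore have measure $\frac34a_1a_2a_3+o(1)$. The others are directed triangles, and they have measure $\frac14a_1a_2a_3+o(1)$. This contradicts $\nu([-20,20])\to0$.

Proposition 8 now gives $\bar F_j(t)=t$ near $0$. Hence $F_j(0)\to0$ for every $j$, a contradiction. This proves the claim.

**Step 3: from local to global.** Return to the original scale. Fix $t\in[0,1]$ with $F_1(t)\ne t$, and define
$$\lambda=\sup\big\{|F_j(v)-v|:\ j\in[5],\ v\in[0,1],\ |v-t|\le10\,|F_j(v)-v|\big\}.$$
Then $|F_1(t)-t|\le\lambda\le1$. Choose $u$ with $|u-t|\le10\lambda$ and $\max_j|F_j(u)-u|\ge\lambda/2$.

If $|v-u|\le10\lambda$, then $|v-t|\le20\lambda$. So $|F_j(v)-v|>2\lambda$ would contradict the definition of $\lambda$. The claim therefore applies and gives $\nu([t-30\lambda,t+30\lambda])\ge c_1\lambda^3$. Consequently,
$$\mathcal M\nu(t):=\sup_{R>0}\frac{\nu([t-R,t+R])}{2R}\ \ge\ \frac{c_1}{60}\,|F_1(t)-t|^2 .$$
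The Hardy–Littlewood inequality states that $\mathrm{Leb}\{\mathcal M\nu>a\}\le3\nu(\mathbb R)/a$ for every $a>0$ [13, Theorem 7.4]. Hence
$$\mathrm{Leb}\{t\in[0,1]:|F_1(t)-t|>a\}\le\min\{1,O(\eta/a^2)\}.$$
Integrating over $a$ gives $O(\sqrt\eta)$. ∎

**Proof of Theorem 4:**

**Case 1: $q\le4$.** Summing Proposition 7 over ordered pairs of colors gives
$$\tfrac12\sum_{i\ne j}E_{ij}\le2Q-\sigma_2+\tfrac{q+2}3\sigma_3+O(\kappa^{2/3}).$$
By Propositions 4 and 5, the first three terms on the right have expectation
$$\tfrac{2(q-1)}{3q^2}-\tfrac1q+\tfrac{q+2}{3q^2}+O(\varepsilon)=O(\varepsilon).$$
Jensen's inequality then gives $\mathbb E\,E_{ij}=O(\varepsilon^{2/3})$.

For each color $i$, pick $j\ne i$ and apply Proposition 6 on $V_i$ with $\varphi=r_j$ and $\psi=r_j^B$. We have $\mathbb E\,\mathrm{dist}(\varphi)\le\mathbb E\sqrt{E_{ij}}=O(\varepsilon^{1/3})$. Proposition 5 gives $\mathbb E\int_{V_i}|\varphi-\psi|\,d\mu=O(\varepsilon^{1/2})$. So (4) is $O(\varepsilon^{1/3})$.

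**Case 2: $q\ge5$.** Put $\tilde\mu=q\mu$ and $\tilde p_i=qp_i$. For a tuple $I=(i_1,\dots,i_5)$ of distinct colors, define
$$\eta_I=\sum_i(\tilde p_i-1)^2+\tilde\mu^3\{\text{directed triangles with colors in }I\}+\sum_{i,j,k}\int_{V_i}(qr_j-qr_k)^2d\tilde\mu+\sum_{i,j}\int_{V_i}(qr_j-qr_j^B)^2d\tilde\mu ,$$
where the sums run over distinct colors in $I$. Average over the seed and a uniform $I$. By Propositions 4 and 5, the four terms have means $O(q\varepsilon)$, $O(\varepsilon)$, $O(q\varepsilon)$ and $O(q\varepsilon)$. We claim that

$$\sum_{\text{classes }T\subseteq V_{i_1}}\tilde\mu(T)^2=O(\sqrt{\eta_I}+\eta_I).\tag{6}$$

If $|\tilde p_i-1|>1/2$ for some $i\in I$, then $\eta_I>1/4$. The left side is then at most $\tilde p_{i_1}^2\le2+2\eta_I=O(\eta_I)$.

Otherwise, normalize the five color sets to have mass $1$. The in-degrees become $qr_j/\tilde p_j$, which differ from $qr_j$ by at most $|\tilde p_j-1|$. So Proposition 9 applies with $\eta=O(\eta_I)$. Proposition 6, with $\varphi=qr_{i_2}/\tilde p_{i_2}$ and $\psi=qr^B_{i_2}$, then gives (6).

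The right side of (4) is $4/q$ times the mean of the left side of (6). It is therefore $O(\sqrt{\varepsilon/q}+\varepsilon)=O(1/\Phi(q,\varepsilon))$. ∎

### 4.2 Sets of many sizes:

The remaining step is to recover the size of a set from its state. We do this by a binary search that tests whether inserting a block of known size changes the output.

Let $L=2^k$ be the largest power of two with $2\cdot100^{2L}\le\sqrt d$. For small enough $\varepsilon_0$, it exists and $L=\Theta(\log d)$. For $0\le\ell<L$, choose families $A^\ell,B^\ell$ as in Section 4.1, with sets of size $100^{2\ell}$. For $1\le j<L$, choose a family $C^j$ of $n$ disjoint sets of new features, each of size $100^{2j-1}$. There is room for all of these because $n\le2\sqrt d$.

For a state $s$ and a set $z$ of new features, let $\mathrm{out}(s,z)$ be the output obtained by starting from $s$ and processing the new features with bits given by $z$. Say that $s$ *passes test $j$* if $\mathrm{out}(s,z)=\mathrm{out}(s,\emptyset)$ for at least $7/8$ of the sets $z\in C^j$. We read passing as the answer "yes" to the question "is $\ell\ge j$?".

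**Proposition 10.** *For $x\in A^\ell$, test $j$ applied to $s(x)$ gives the wrong answer with probability at most $8\cdot100^{-|2\ell-2j+1|}+40\varepsilon$.*

*Proof.* Put $a=100^{-|2\ell-2j+1|}$. If $\ell\ge j$, then $\Pr[h(x\cup z)\ne h(x)]\le a+\varepsilon$ for each $z\in C^j$. By Markov's inequality, the test fails with probability at most $8(a+\varepsilon)$.

If $\ell<j$, then $\Pr[h(x\cup z)\ne h(z)]\le a+\varepsilon$. So, except with probability $8(a+\varepsilon)$, we have $h(x\cup z)=h(z)$ for at least $7/8$ of the sets $z$. If the test is passed as well, at least $3/4$ of the sets in $C^j$ have color $h(x)$. The color frequencies of $C^j$ then have $\Delta\ge1/16$. By Proposition 4, this has probability at most $32\varepsilon$. ∎

**Proof of the lower bound in Theorem 1:** A correct binary search for $\ell\in\{0,\dots,L-1\}$ asks $k$ distinct questions, which depend only on $\ell$. For $x\in A^\ell$, Proposition 10 shows that the tests of $s(x)$ answer at most $\frac14+40\varepsilon k$ of them wrongly in expectation.

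Let $\mathrm{List}(s)$ contain each $\ell$ for which the tests of $s$ answer at most $\frac12+80\varepsilon k$ of its questions wrongly. By Markov's inequality, $\ell\in\mathrm{List}(s(x))$ with probability at least $1/2$.

Given the seed and $s$, the set of search steps with wrong answers determines $\ell$. Hence
$$|\mathrm{List}(s)|\le\Lambda:=\sum_{i\le1/2+80\varepsilon k}\binom ki .$$
If $160\varepsilon k<1$, then $\Lambda=1$. Otherwise $\Lambda\le L^{H(160\varepsilon)}$, where $H$ is the binary entropy function and we assume $\varepsilon_0\le1/320$.

Let $P_\ell(s)$ be the fraction of sets in $A^\ell$ with state $s$. There are at most $w\Lambda$ pairs $(\ell,s)$ with $\ell\in\mathrm{List}(s)$. By the Cauchy–Schwarz inequality and Theorem 4,
$$\frac L2\le\mathbb E\sum_{s}\sum_{\ell\in\mathrm{List}(s)}P_\ell(s)\le\Big(w\Lambda\sum_\ell\mathbb E\sum_sP_\ell(s)^2\Big)^{1/2}=O\Big(\sqrt{w\Lambda L/\Phi(q,\varepsilon)}\Big).$$
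Thus $w=\Omega(\Phi(q,\varepsilon)L/\Lambda)$. Since $k\le\log\log d$ and $H(160\varepsilon)=O(\varepsilon\log(1/\varepsilon))$, both lower bounds in Theorem 1 follow. ∎

## 5 Conclusion and open questions

For $d^{-1/2}\le\varepsilon\le c/\log\log d$, we determined up to a constant factor the number of states needed to keep a $b$-bit minwise hash updatable under feature insertion. Mergeable states are optimal. Hashes with at most four output values admit a third-order cancellation that is impossible with five or more. Several questions remain:

- For fixed $\varepsilon$ and $d\to\infty$, our bounds differ by a factor $(\log d)^{O(\varepsilon\log(1/\varepsilon))}$. Our lower bound uses a single batch of insertions. Can many batches close this gap?
- What is the optimal state when features may also be deleted, given the deleted bit but no access to the data?
- Can the same bias be reached with a short explicit seed?
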